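# A (5/4+ε)-Approximation for Scheduling Chains of Malleable Tasks, and No PTAS Unless NP Has Quasi-Polynomial Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A batch job is often a chain of malleable tasks, each with its own workload and parallelism bound. We schedule such jobs on $C$ identical machines, in continuous time, with free preemption and all jobs available at time zero. For jobs of one task, a polynomial-time algorithm meets all deadlines whenever this is possible. For chains, the best guarantee known has been to finish every job by twice its deadline. For every fixed $\epsilon>0$, we lower this factor to $5/4+\epsilon$, and to $1+\epsilon$ if all parallelism bounds are within a constant factor of each other. The same ratios follow for the maximum weighted completion time and the makespan. We also prove that, with unrestricted parallelism bounds, the makespan has no polynomial-time approximation scheme (PTAS) unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\operatorname{polylog} n})$. The reduction makes the jobs carry out the sum-check protocol through their waiting times.

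## 1 Introduction

A malleable task may change its number of machines at any moment, up to a parallelism bound, and its workload stays the same. This model is widely used for batch processing in clusters [1], [2], [3]. Wu and Loiseau [1] characterized the sets of independent malleable tasks that can meet their deadlines. From this they derived algorithms for social welfare, machine minimization and maximum weighted completion time.

Jobs in practice often have several stages with different degrees of parallelism. Nagarajan et al. [3] studied such jobs, and their main subroutine takes *chains* of malleable tasks with deadlines. If the deadlines can be met, it completes every chain within twice its deadline. The last application in [1] removes this factor of 2, but only for chains of one task.

The factor has a concrete source. Take $n$ jobs, each a sequential task of duration 1 followed by a task that occupies all $C\gg n$ machines for time $1/n$. The longest chain and the work per machine are both close to 1, but the optimal makespan is 2. No analysis based on these two lower bounds can therefore beat 2. We ask whether an algorithm can, and whether the ratio $1+\epsilon$ of [1] extends to chains.

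### 1.1 Our Results

Let $k$ and $k_{\min}$ be the largest and smallest parallelism bounds, and put
$$\rho=\min\Big\{\tfrac54,\ 1+\tfrac12\sqrt{k/C}\Big\}.$$

**Core result** (Section 3). Suppose that jobs have values and deadlines. For fixed $\epsilon>0$, a deterministic polynomial-time algorithm selects a set of jobs worth at least as much as any set that can meet its deadlines. It completes each selected job by $\rho+\epsilon$ times its deadline. If $k/k_{\min}$ is bounded by a constant, the factor is $1+\epsilon$. This covers the case of bounded $k$ assumed in [1]. The number of tasks per chain, the slackness and the deadlines are unrestricted.

**Applications** (Section 4). For the three objectives of [1] we obtain:

1. the optimal social welfare, on machines that are $5/4+\epsilon$ times faster;
2. the optimal number of machines, with the same extra speed;
3. a $(5/4+\epsilon)$-approximation for maximum weighted completion time, with no extra speed.

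Each factor becomes $1+\epsilon$ when $k/k_{\min}$ is bounded.

**Hardness** (Section 5). There is an $\epsilon_0>0$ such that the makespan cannot be approximated within $1+\epsilon_0$ in polynomial time, unless NP has quasi-polynomial algorithms. This holds even with four distinct parallelism bounds. Under this assumption, the approximation threshold for chains is thus strictly above 1 and at most $5/4$. We do not determine its exact value.

**Technical Difference.** The boundary condition of [1] compares work with capacity. For chains it also matters whether the wide tasks of one job fall between those of another. We compute such an interleaving only for the few jobs that are big at a given time scale, and we smooth all other jobs by random delays. A separate argument shows that only a constant number of jobs must run long before their deadlines. This permits a dynamic program over any number of time scales.

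For the lower bound, we must encode a formula in an interleaving, although every job may waste a constant fraction of its time. Jobs that pick different true literals must fit one common pattern, while jobs that pick opposite literals must collide throughout. We achieve this by letting the shifts of a job at successive scales act as the messages of a sum-check prover.

### 1.2 Related works

Independent malleable tasks with values and deadlines are studied in [1], [2]. The makespan problem for chains is strongly NP-hard already with three tasks per chain [4]. To our knowledge, no constant ratio below 2 and no hardness excluding a PTAS were known for chains.

The factor 2 goes back to Graham's list scheduling [5]. In [3] it is obtained for deadlines and arbitrary precedence graphs. Makarychev and Panigrahi [6] obtain $2+\epsilon$ for the makespan with concave speedup functions, and $1+\epsilon$ for power functions with a common exponent. A ratio of $2+\epsilon$ was recently proved for monotone moldable tasks [7]. For general precedence graphs, Svensson [8] gives conditional evidence that 2 cannot be improved. Our results concern chains only.

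We use several known ideas. Random delays come from packet routing and shop scheduling [9], [10]. Viewing a schedule of few jobs as a path in a box is due to Akers [11], and proportional slowing down appears in [6]. The reduction uses the sum-check protocol [12]. Hierarchies of shifts were used for edit distance in [13], and jobs with several frequencies for shop scheduling in [14]. Our use of rank-one matrices is inspired by the quadratic code of [15]. Lemma 5 is a random-coding argument of the kind used for insertions and deletions [16].

## 2 Model and Problem Description

There are $C$ identical machines and $n$ jobs, with $N$ tasks in total. Job $j$ has a value $v_j>0$, a deadline $d_j>0$ and a chain of tasks. Its $i$-th task has a workload $D_{j,i}>0$ and a parallelism bound $k_{j,i}\in\{1,\dots,C\}$, and may start once the preceding task is complete. A task that holds $y\le k_{j,i}$ machines is processed at rate $y$. All data are rational and written in binary.

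Time is continuous, as in [6], whereas [1] uses slots. Allocations are piecewise constant and may be fractional. On an interval of constant allocation, McNaughton's wrap-around rule [17] replaces $y$ by $\lfloor y\rfloor$ and $\lceil y\rceil$, so requiring integral allocations changes nothing.

We identify job $j$ with the interval $[0,len_j]$, in which task $i$ occupies a subinterval of length $D_{j,i}/k_{j,i}$. The *width* $\kappa_j(x)$ equals $k_{j,i}/C$ on that subinterval. A schedule gives each job a position $x_j(t)$ with speed $\dot x_j(t)\in[0,1]$. The *load* of job $j$ is $\kappa_j(x_j(t))\,\dot x_j(t)$, and the total load must be at most 1.

A *piece* of a job is a subinterval of $[0,len_j]$. Its *work* is the integral of $\kappa_j$ over it, which is at most its length. If some pieces can be scheduled in a given time, so can any subpieces of them.

| Notation | Explanation |
|---|---|
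| $C,\ n,\ N$ | numbers of machines, jobs and tasks |
| $v_j,\ d_j$ | value and deadline of job $j$ |
| $len_j,\ \kappa_j$ | minimum execution time and width function of job $j$ |
| $k,\ k_{\min}$ | largest and smallest parallelism bounds |

A set of jobs is *feasible* if some schedule completes each of them by its deadline. We consider three objectives:

- *Social welfare maximization:* find a feasible set of maximum total value.
- *Machine minimization:* find the least $C$ for which the set of all jobs is feasible.
- *Maximum weighted completion time:* ignoring deadlines, minimize $\max_j v_jt_j$, where $t_j$ is the completion time of job $j$. Equal values give the makespan.

Excess load can be exchanged for time.

**Lemma 1.** *Suppose that some pieces are executed in $[0,T]$ at speeds at most 1, with a total load $\ell(t)$ that may exceed 1. Then they can be scheduled in time $T+\int_0^T(\ell(t)-1)^+dt$.*

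*Proof.* Wherever $\ell(t)>1$, slow all jobs down by the factor $\ell(t)$. ∎

## 3 Approximate Schedule

We first derive a condition that every feasible set satisfies. We then optimize over the sets that satisfy it and schedule the best one.

### 3.1 Resource Utilization Plans

Let $s\ge4$ be a power of two, to be chosen according to $\epsilon$. Define constants by
$$2^h=2s^4,\qquad \delta=\frac1{2s^6},\qquad H=\frac{2^h}{\delta},\qquad G=h+H .$$
Rescale time so that $\min_j d_j=s2^G$.

For $e\ge0$, *epoch* $e$ is the interval $[2^e,2^{e+1}]$. We cut it into $s$ equal *frames*, and each frame into $s^2$ equal *windows*. A window $I$ of epoch $e$ has length $|I|=2^e/s^3$.

Let $\bar d_j$ be the first end of a frame that is at least $d_j+2^G$. Define $e_j$ by $2^{e_j}<\bar d_j\le2^{e_j+1}$. Then
$$\bar d_j\le(1+1/s)^2d_j\qquad\text{and}\qquad e_j\ge G. \tag{1}$$
Only epochs up to $\max_je_j$ are used, and there are polynomially many of them.

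Put $g_I=|I|/(2s^3n)$. The *grid points* of job $j$ for window $I$ are $len_j$ and the multiples of $g_I$ in $[0,len_j]$. The grid for a later window is a subset of the grid for an earlier one.

**Definition 1.** A *plan* for a set $\mathcal S$ gives each $j\in\mathcal S$ a grid point $p_j(I)$ for every window $I$. These points are non-decreasing in time, and equal $len_j$ for the window ending at $\bar d_j$.

The *piece of $j$ in $I$* runs from the point for the preceding window (initially 0) to $p_j(I)$. Its *charge* is its work rounded up to a multiple of $g_I$. A job is *big* in an epoch if its piece in some window $I$ of that epoch has work above $|I|/s^3$. Otherwise it is *small* in that epoch.

A constant number of pieces can be scheduled almost optimally.

**Lemma 2.** *Given $q$ pieces of distinct jobs, each of length at most $2|I|$, one can find a schedule for them that is at most $|I|/s$ longer than the optimum, in $(sqN)^{O(q)}$ arithmetic operations.*

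*Proof.* The proof is in the Appendix. ∎

**Definition 2 (Window Condition).** A plan is *valid* if, for every window $I$:

- **(W1)** each piece in $I$ has length at most $(1+2/s)|I|$;
- **(W2)** the charges in $I$ sum to at most $(1+1/s)|I|$;
- **(W3)** for the pieces in $I$ of the jobs that are big in its epoch, the algorithm of Lemma 2 returns a schedule of length at most $(1+2/s)|I|$.

By (W2), a valid plan has at most $2s^6$ big jobs in each epoch.

**Lemma 3.** *Every feasible set $\mathcal S$ has a valid plan and integers $a_j\in[0,e_j]$ such that:*

1. *the pieces of $j$ before epoch $a_j$ are empty;*
2. *for every $e$, at most $H(H+1)$ jobs satisfy both $a_j\le e$ and $e_j>e+G$.*

*Proof.* Delay a feasible schedule of $\mathcal S$ by $2^G$. Let $x_j$ be the resulting positions, with $x_j(t)=0$ for $t\le2^G$. Let $W_j(t)$ be the work done on $j$ by time $t$.

*Choice of $a_j$.* Call an integer $e\ge0$ *light* for $j$ if $W_j(2^{e+h})\le\delta2^e$. Since $\sum_jW_j(2^{e+h})\le2^{e+h}$, each $e$ fails to be light for at most $H$ jobs. The integers $0,\dots,H-1$ are light for every job. By (1), we may therefore let $E_j$ consist of the $H$ largest integers in $[0,e_j-h]$ that are light for $j$.

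Regard each $e$ as a bin in which job $j$ has size $W_j(2^{e+h})$. Put a fraction $1/H$ of $j$ into each bin of $E_j$. Bin $e$ receives total size at most $2^{e+h}/H=\delta2^e$.

The rounding theorem of [18], [19] states that a fractional assignment can be made integral, within its support, so that the load of each bin grows by at most the largest size of a job fractionally assigned to it. It gives $a_j\in E_j$ with
$$\sum_{j:\,a_j=e}W_j(2^{e+h})\le2\delta2^e\qquad\text{for all }e. \tag{2}$$

Suppose that $a_j\le e$ and $e_j>e+G$. The $H+1$ integers $e,\dots,e+H$ lie in $[a_j,e_j-h]$, which contains at most $H$ light integers. So one of them is not light for $j$. This proves the second claim.

*The plan.* We postpone the start of each job and let it catch up $h$ epochs later:
$$\hat x_j(t)=\begin{cases}x_j(t-2^{a_j}),&t<2^{a_j+h},\\ x_j(t),&t\ge2^{a_j+h}.\end{cases}$$
Let $p_j(I)$ be the value of $\hat x_j$ at the end of $I$, rounded up to a grid point. The grids are nested and $\bar d_j>2^{a_j+h}$, so this is a plan. The first claim holds by construction. Each piece lies within its unrounded version extended to the right by $g_I$.

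*Validity.* An unrounded piece has length at most $|I|$, except in the window ending at $2^{a_j+h}$. There its length is at most $|I|+2^{a_j}=(1+1/s)|I|$. This gives (W1).

Let $I$ be a window of epoch $e$, and call $j$ *postponed* if $a_j\le e<a_j+h$. The unrounded piece of a postponed job has work at most $W_j(2^{a_j+h})\le\delta2^e=|I|/(2s^3)$. Such a job is therefore small, even after rounding. By (2), these unrounded pieces have total work at most $4\delta2^e=2|I|/s^3$.

Every other nonempty unrounded piece is executed during $I$ by the delayed schedule. So the charges sum to at most $|I|+2|I|/s^3+2ng_I$, which gives (W2).

Finally, the pieces of big jobs can be scheduled in time $|I|+ng_I$: follow the delayed schedule, then run the extensions one after another. With Lemma 2 this gives (W3). ∎

### 3.2 Scheduling Algorithm

#### 3.2.1 Overview

The algorithm has two phases. Phase 1 selects a set of jobs and a valid plan for it. Phase 2 schedules the pieces of each frame and concatenates the frames in order.

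#### 3.2.2 Phase 1

**Proposition 1.** *For fixed $s$, one can compute in polynomial time a set with a valid plan whose value is at least that of every feasible set.*

*Proof.* Apply Lemma 3 to a most valuable feasible set. Call $j$ *ordinary* if $e_j-a_j\le G$ and $j$ is never big, and *special* otherwise. Fix $e$ and count the special jobs with $a_j\le e\le e_j$.

- If $e_j-a_j>G$, then the second claim of Lemma 3 counts $j$ at $e'=\min\{e,e_j-G-1\}$, and $e-G-1\le e'\le e$.
- Otherwise $j$ is big in some epoch between $e-G$ and $e+G$.

Their number is thus at most the constant $Q=(G+2)H(H+1)+2s^6(2G+1)$.

We use dynamic programming over the epochs. A state consists of a list of at most $Q$ jobs with their current positions, and the charge so far of each window in the latest $G+1$ epochs. Epoch $e$ is processed as follows, trying all choices.

1. Add to the list some unlisted jobs with $e_j\ge e$, at position 0, keeping its size at most $Q$.
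2. Choose the grid points of the listed jobs for epoch $e$. Enforce monotonicity, (W1), (W3), and completion at $\bar d_j$ if $e_j=e$. Add the charges.
3. Consider the jobs with $e_j=e$ one at a time. If $j$ is listed, remove it and collect $v_j$. If it is not, either reject it, or choose all its grid points, add its charges and collect $v_j$. In the latter case its points must obey Definition 1 and (W1), its nonempty pieces must lie in epochs $e-G,\dots,e$, and it must never be big.

We discard states that violate (W2). After each step and each job, we keep the most valuable history for each state.

A job leaves the list only in epoch $e_j$, so none is counted twice. Every big job is listed, and a forgotten window receives no more charge. Hence every complete history is a valid plan. The plan of Lemma 3 is one of these histories, obtained by listing each special job from epoch $a_j$ on.

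By (W1), positions in epoch $e$ are at most $2^{e+2}$. Each position and each charge therefore has $O(s^6n)$ possible values. A state or a choice consists of a constant number of such values and job names, so the running time is polynomial. ∎

#### 3.2.3 Phase 2

**Proposition 2.** *Given a valid plan, the pieces of a frame of length $\Phi$ can be scheduled in time $(\rho+O(1/s))\Phi$. If $k_{\min}\ge C/s^2$, they can be scheduled in time $(1+2/s)\Phi$. For fixed $s$, both schedules can be computed deterministically in polynomial time.*

*Proof.* Let $|I|=\Phi/s^2$ be the window length and put $\Delta=(1+3/s)|I|$. Assign the $i$-th window of the frame to the slot $[(i-1)\Delta,i\Delta]$. We first ignore the capacity and group the jobs into *units*.

- The big jobs form one unit. In each slot it follows the schedule of (W3), so its load is at most 1.
- Each small job is a unit. In each slot it runs its piece at speed $\min\{1,1/(s^2\kappa_j)\}$, so its load is at most $1/s^2$. The time needed is at most the length of the piece plus $s^2$ times its work, which is at most $\Delta$.

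Delay each unit by an amount uniform in $[0,s\Delta]$, pairwise independently. Everything then ends by time $(s^2+s)\Delta$.

Fix a time $t$. Let $X$ be the load of the big jobs at $t$, and $Y$ that of the small jobs. Then $\mathbb E(X+Y)$ is the average of the undelayed total load over $[t-s\Delta,t]$. This interval overlaps at most $s+1$ slots, each with work at most $\Delta$ by (W2). Hence $\mathbb E(X+Y)\le1+1/s$.

Every bounded random variable $Z$ satisfies
$$\mathbb E(Z-\mathbb EZ)^+=\tfrac12\mathbb E|Z-\mathbb EZ|\le\tfrac12\sqrt{\operatorname{Var}Z}.$$
We have $\operatorname{Var}X\le1/4$ because $X\in[0,1]$. Pairwise independence gives $\operatorname{Var}Y\le s^{-2}\,\mathbb EY\le2/s^2$. Therefore
$$\mathbb E(X+Y-1)^+\le\frac1s+\mathbb E(X-\mathbb EX)^++\mathbb E(Y-\mathbb EY)^+\le\frac14+\frac2s .$$

Alternatively, make every job its own unit and run its pieces at full speed. The total load then has variance at most $(k/C)(1+1/s)$. Its expected excess over 1 is at most $\frac12\sqrt{k/C}+2/s$.

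With the better of the two groupings, Lemma 1 gives a schedule of expected length at most
$$(\rho+2/s)(s^2+s)\Delta=(\rho+O(1/s))\Phi .$$

To remove the randomness, note that the loads of the units are step functions with values in $[0,1]$ and a polynomial total number $\nu$ of jumps. Let $p$ be the least prime above $\max\{n,s\nu\}$. Give unit $i$ the delay
$$\big(((a+bi)\bmod p)+\xi_i\big)\,s\Delta/p,$$
where $a,b\in\mathbb Z_p$ and $\xi_i\in[0,1]$ are independent and uniform. These delays are uniform and pairwise independent. Setting every $\xi_i$ to 0 changes the integral in Lemma 1 by at most $\nu s\Delta/p\le\Delta$. It thus suffices to try all pairs $(a,b)$.

Now suppose that $k_{\min}\ge C/s^2$. A piece of a small job then has length at most $s^2$ times its work, hence at most $|I|/s$. We treat the windows in turn. The big jobs follow (W3), and the remaining capacity goes greedily to the small jobs.

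While a small job has not finished its piece, either the total load is 1 or that job runs at full speed. The first case lasts at most $(1+1/s)|I|$ by (W2), and the second at most $|I|/s$. So each window takes at most $(1+2/s)|I|$. ∎

**Theorem 1.** *Fix $\epsilon>0$. For chains of malleable tasks in the model of Section 2, a deterministic polynomial-time algorithm finds a set $\mathcal S$ and a schedule such that:*

- *the value of $\mathcal S$ is at least that of every feasible set;*
- *each $j\in\mathcal S$ is complete by time $(\rho+\epsilon)d_j\le(5/4+\epsilon)d_j$.*

*If $k/k_{\min}\le\Gamma$ for a fixed $\Gamma$, the second bound can be replaced by $(1+\epsilon)d_j$.*

*Proof.* Take the plan of Proposition 1 and concatenate the schedules of Proposition 2. Job $j$ is complete by time $(\rho+O(1/s))\bar d_j$. By (1), a suitable $s=O(1/\epsilon)$ gives the first statement.

If $k\le\Gamma k_{\min}$, then either $k_{\min}\ge C/s^2$ or $\rho\le1+\sqrt\Gamma/(2s)$. In both cases a suitable $s=O(\sqrt\Gamma/\epsilon)$ gives the factor $1+\epsilon$. ∎

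**Remarks.** If the set of all jobs is feasible, the algorithm selects all of them. The exponent of its running time is a large polynomial in $s$, so the theorem is a statement about approximability rather than a practical method.

## 4 Applications

Theorem 1 applies to each of the three objectives.

**Proposition 3.** *For fixed $\epsilon>0$, the following can be computed in polynomial time for chains of malleable tasks.*

1. *A set of at least the optimal social welfare, with a schedule that meets its deadlines on $C$ machines of speed $5/4+\epsilon$.*
2. *A schedule that meets all deadlines on at most $C^*$ machines of speed $5/4+\epsilon$. Here $C^*$ is the least sufficient number of unit-speed machines, assumed to exist.*
3. *A $(\rho+\epsilon)$-approximation of the maximum weighted completion time, and hence of the makespan.*

*If $k/k_{\min}$ is bounded by a constant, every factor becomes $1+\epsilon$.*

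*Proof.* The first part is Theorem 1 with time compressed.

For the second, use binary search on $C\in[0,nk]$, truncating the parallelism bounds at $C$. Keep an upper end at which the algorithm selects all jobs, and a lower end at which it does not. The lower end is always below $C^*$, so the search ends with an upper end of at most $C^*$.

For the third, let $z_0=\max_jv_j\,len_j$. The optimum is at least $z_0$. Running the jobs one at a time by non-increasing value shows that it is at most $nz_0$. Try $z=z_0(1+\epsilon)^i$ for $i=0,1,\dots$, with deadlines $z/v_j$, until all jobs are selected. This happens no later than the first $z$ that is at least the optimum. Rescaling $\epsilon$ gives the ratio. ∎

## 5 Hardness of Approximation

We now show that the factor $1+\epsilon$ needs some restriction on the parallelism bounds.

**Theorem 2.** *There is an $\epsilon_0>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\operatorname{polylog}n})$, no polynomial-time algorithm approximates the makespan of chains of malleable tasks within $1+\epsilon_0$. This holds even when $C=5m$ for an integer $m$, every workload equals its parallelism bound, and each chain uses only the bounds $\{1,2\}$ or only the bounds $\{m,2m\}$.*

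**Proof Overview.** We turn a formula into strings that can be aligned without conflict if it is satisfiable, and have many conflicts if it is far from satisfiable. We then turn the strings into jobs for which conflicts overload the machines.

### 5.1 Notation

The notation of Sections 3 and 4 is not used here.

We reduce from 3SAT formulas in which each clause has three distinct variables and each variable occurs in five clauses. For some constant $\gamma>0$, it is NP-hard to distinguish satisfiable formulas of this kind from *far* ones, in which every assignment violates at least a fraction $\gamma$ of the clauses [20]. Let $m$ be the number of clauses. We assume that $m$ is large, and $o(\cdot)$ refers to $m\to\infty$.

Two clauses are *neighbours* if they share a variable. A clause has at most 12 neighbours, so there are at most $6m$ pairs of neighbours.

Suppose that one literal is picked in each clause of a far formula. Then at least $\gamma m/2$ pairs of neighbours pick opposite literals, because the clauses outside such pairs can be satisfied simultaneously.

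Clause $j$ will get a string $z_j$ over $\{\mathsf A,\mathsf B,*\}$. There is also a control string $z_0$ over $\{\mathsf{on},*\}$. Two letters *clash* if one is $\mathsf A$ and the other is $\mathsf B$.

A *padding* of a string inserts copies of $*$. A *stretching* repeats letters. Formally, a stretching is a non-decreasing map $\pi$ from the *columns* $1,\dots,T'$ onto the positions of the string. Column $t>1$ is a *stall* of the string if $\pi(t)=\pi(t-1)$.

### 5.2 From Formulas to Strings

**Proposition 4.** *There are constants $\alpha,\eta\in(0,1)$ for which one can construct, in time $2^{\operatorname{polylog}m}$, a string $z_0$ of some length $T$ and strings $z_1,\dots,z_m$ of a common length between $(1-o(1))T$ and $T$, with the following properties.*

- **(Y)** *If the formula is satisfiable, the strings have paddings of length $T$ such that no column with $\mathsf{on}$ contains a clash.*
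- **(N)** *If the formula is far, then for any stretchings to a common length $T'\le(1+\eta)T$, at least $\alpha T$ columns contain $\mathsf{on}$, at least $\alpha m$ letters $\mathsf A$ and at least $\alpha m$ letters $\mathsf B$.*

The rest of this subsection proves the proposition.

**Addresses and labels.** Let $r=\lceil\log_2m\rceil$ and name the variables by vectors $v\in\{0,1\}^r$. Put $q_v=(1,v_1,\dots,v_r)$. Let $\mathbb F$ be a field of characteristic 2 with $r^2\le|\mathbb F|<2r^2$. We write its elements as bit strings in a fixed basis, so that addition is bitwise.

An *address* is a sequence
$$(w_1,u_1,w_2,u_2,\dots,w_r,u_r,M^\circ),$$
where $w_i,u_i\in\mathbb F$, and $M^\circ$ lists all entries of an $(r+1)\times(r+1)$ matrix over $\mathbb F$ except the first diagonal entry. Let $R=O(r^2\log r)$ be the number of bits of an address, and put
$$K=2R^2,\qquad\lambda=R^2,\qquad\Lambda=R^3 .$$

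Consider the literal asserting that variable $v$ has value $y\in\{0,1\}$. For an address, define
$$y_0=y,\qquad y_i=y_{i-1}+w_i(u_i+v_i)\quad(1\le i\le r). \tag{3}$$
Complete $M^\circ$ to the unique matrix $M$ of trace $y_r$. The *label* of the address is $(u,M)$, where $u=(u_1,\dots,u_r)$.

**Words.** Lemma 5 below fixes pairs $(\beta_p,f_p)$ for $p=1,\dots,\Lambda$. Here $\beta_p\in\mathbb F_2^{r+1}$, and $f_p:\mathbb F^r\times\mathbb F^{r+1}\to\mathbb F_2$ is affine over $\mathbb F_2$. We read the two outputs of $f_p$ as $\mathsf A$ and $\mathsf B$. The $p$-th letter of $\operatorname{word}_v(u,M)$ is
$$\begin{cases}f_p(u,M\beta_p),&\text{if }q_v\cdot\beta_p=1\text{ in }\mathbb F_2,\\ *,&\text{otherwise.}\end{cases}$$

**Strings.** Take the complete $K$-ary tree of depth $R$, with children numbered from 0. The parities of the child numbers on the path to a leaf form its address. The string of a literal on variable $v$ is the concatenation, over the leaves from left to right, of $\operatorname{word}_v$ of their labels.

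If the literals of clause $j$ have strings $Z_0,Z_1,Z_2$, let $z_j=(Z_0Z_1Z_2)^K$.

Put $U=(K+1)^R\Lambda$ and $T=(3K+2)U$. The control string consists of *sections* $0,\dots,3K+1$, each of length $U$. It is $\mathsf{on}$ in the sections congruent to 2 modulo 3, and $*$ elsewhere.

Since $R/K\to0$, we have $|z_j|=3K^{R+1}\Lambda=(1-o(1))T$. Also $T=2^{\operatorname{polylog}m}$.

**Proof of (Y).** Fix a satisfying assignment, set unused names to 0, and let $a:\mathbb F^r\to\mathbb F$ be its multilinear extension. Place each literal string of $z_j$ in its own section, consecutively. Start in section 0, 1 or 2, so that every $\mathsf{on}$ section receives a true literal. In the other sections, pad arbitrarily.

View an $\mathsf{on}$ section as a $(K+1)$-ary *reference tree* of depth $R$, with $\Lambda$ columns per leaf and addresses again given by parities. Embed the tree of a literal into it from the top down. At each node we may send the children $0,\dots,K-1$ either to $0,\dots,K-1$ or to $1,\dots,K$. Unused columns are padded. In this way, each address bit of the literal equals the reference bit plus a shift, and the shift may depend on all earlier reference bits.

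Let the reference address be $(\bar w_1,u_1,\dots,\bar w_r,u_r,\bar M^\circ)$, and complete $\bar M^\circ$ to a matrix $\bar M$ of trace 0. A true literal on $v$ does not shift the $u_i$. It uses $w_i=\bar w_i+b_i$, where
$$b_i=a(u_{<i},0,v_{>i})+a(u_{<i},1,v_{>i}).$$
Multilinearity gives $a(u_{\le i},v_{>i})=a(u_{<i},v_{\ge i})+b_i(u_i+v_i)$. Since $y_0=a(v)$, equation (3) yields
$$y_r=a(u)+\sum_i\bar w_i(u_i+v_i)=g\cdot q_v,\qquad\text{where}\quad g=\Big(a(u)+\sum_i\bar w_iu_i,\ \bar w_1,\dots,\bar w_r\Big).$$
The vector $g$ does not depend on $v$.

Shift the remaining bits by the corresponding entries of $gq_v^{\top}$. The matrix $\bar M+gq_v^\top$ has trace $g\cdot q_v=y_r$, so it is the matrix $M$ of the label. Whenever $q_v\cdot\beta_p=1$, we get $M\beta_p=\bar M\beta_p+g$. Thus, in column $p$ of this leaf, every clause string shows either $*$ or the same letter $f_p(u,\bar M\beta_p+g)$. ∎

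The proof of (N) needs two lemmas. The first is the soundness argument of the sum-check protocol.

**Lemma 4.** *Stretch $z_j$ and $z_{j'}$ to a common length. Apart from stalls of $z_j$, there are only $o(T)$ columns in which the two strings are in opposite literals and in leaves with equal labels.*

*Proof.* Columns that are not stalls of $z_j$ correspond bijectively to positions of $z_j$. Let $\psi$ map each such position to the position of $z_{j'}$ in that column. This map is non-decreasing. We use primes for the quantities of $z_{j'}$.

In a column to be counted we have $v=v'$, $u=u'$, $y_0\ne y_0'$ and $y_r=y_r'$. By (3), some $i$ satisfies
$$0\ne y_{i-1}+y_{i-1}'=(w_i+w_i')(u_i+v_i). \tag{4}$$

Fix $i$. A *block* is the substring below a tree node at the depth where $w_i$ has just been determined. Group the $K$ children of that node into $K/2$ consecutive pairs, and call the substring below a pair a *cycle*. Within a cycle, each value of $u_i$ occupies a fraction $1/|\mathbb F|$ of the positions.

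By monotonicity, each boundary between blocks of $z_{j'}$ is straddled by the $\psi$-image of at most one cycle of $z_j$. The two strings have equally many blocks. So all but a fraction $2/K$ of the cycles are mapped into a single block.

On such a cycle, the two literals and $y_{i-1},y_{i-1}',w_i,w_i'$ are constant. Hence (4) holds for at most one value of $u_i$. Summing over $i$ bounds the count by $r(2/K+1/|\mathbb F|)\,T=o(T)$. ∎

The second lemma says that different labels produce clashes under every alignment with few stalls.

**Lemma 5.** *There is a constant $\sigma>0$ such that pairs $(\beta_p,f_p)$ with the following property can be found in time $2^{\operatorname{polylog}m}$. Let $v$ be a variable and $(u,M)\ne(u',M')$. Let $\pi,\pi':\{1,\dots,\lambda\}\to\{1,\dots,\Lambda\}$ have increments in $\{0,1\}$, with at most $\sigma\lambda$ zero increments in total. Then letter $\pi(t)$ of $\operatorname{word}_v(u,M)$ clashes with letter $\pi'(t)$ of $\operatorname{word}_v(u',M')$ for at least $\lambda/64$ values of $t$.*

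*Proof.* The proof is in the Appendix. ∎

**Proof of (N).** For large $m$, each string has at most $2\eta T$ stalls. At least $KU\ge T/4$ columns contain $\mathsf{on}$.

Call a column *opposed* for a pair of neighbours if it contains $\mathsf{on}$ and their strings are in opposite literals. Every column picks one literal in each clause. So the number of opposed columns, summed over all pairs, is at least $\gamma mT/8$.

Cut the columns into *strips* of $\lambda$ consecutive columns. For a fixed pair, discard the following strips.

1. Discard an incomplete last strip, and strips in which the control letter changes or one of the two strings enters a new leaf. These contain at most $(1+2K+2T/\Lambda)\lambda=o(T)$ columns.
2. Discard strips with more than $\sigma\lambda$ stalls of the two strings. These contain at most $4\eta T/\sigma$ columns.
3. Discard the remaining strips in which the literals are opposite and the labels are equal. By Lemma 4, these contain at most $2\eta T+o(T)$ columns.

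Choose the constant $\eta$ so small that at most $\gamma T/96$ columns are discarded per pair. There are at most $6m$ pairs, so at least $\gamma mT/16$ opposed columns remain in the sum.

A remaining strip is opposed in all of its columns or in none. In the first case Lemma 5 applies to it. Hence the columns with $\mathsf{on}$ contain at least $\gamma mT/1024$ clashes between neighbours.

A column has at most $6m$ such clashes. If it has fewer than $\alpha m$ letters $\mathsf A$, or fewer than $\alpha m$ letters $\mathsf B$, then it has at most $12\alpha m$. If (N) failed, the total would be at most
$$6m\cdot\alpha T+12\alpha m\cdot2T=30\alpha mT.$$
This is impossible for $\alpha=\gamma/2^{15}$. ∎

### 5.3 From Strings to Jobs

Let $P$ be a large integer constant, chosen below. Replace each letter by $P$ repetitions of a four-bit pattern:
$$*\mapsto0000,\qquad\mathsf A\mapsto0011,\qquad\mathsf B\mapsto0101,\qquad\mathsf{on}\mapsto0111 .$$

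Each $z_j$ with $j\ge1$ gives a *clause job*, in which a bit $b$ is a task with workload and parallelism bound $1+b$. The strings $z_0$ and $\mathsf{on}^T$ give two *control jobs*, in which a bit $b$ is a task with workload and bound $m(1+b)$. Every task has length 1. There are $C=5m$ machines.

**Lemma 6.** *If the formula is satisfiable, the optimal makespan is at most $(4P+3)T$.*

*Proof.* Give $4P+3$ time units to each column of the padding in (Y). A job waits during an inserted letter. Otherwise it runs the $4P$ tasks of its letter at full speed, after a delay of at most 3. Clause jobs have delay 0.

If $z_0$ shows $*$, the control jobs use at most $3m$ machines and the clause jobs at most $2m$.

If $z_0$ shows $\mathsf{on}$, the column lacks $\mathsf A$ or lacks $\mathsf B$. If it lacks $\mathsf B$, delay the control jobs by 2 and 3. Otherwise delay them by 1 and 3. Whenever some clause job is on a 1-bit, at most one control job is, so at most $2m+3m$ machines are used. At all other times at most $m+4m$ are used. ∎

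**Lemma 7.** *If $P$ is a sufficiently large constant and the formula is far, the optimal makespan exceeds $(4P+4)T$.*

*Proof.* Suppose that some schedule ends by time $(4P+4)T$. Put $T'=\lceil(1+1/P)T\rceil+1$, which is at most $(1+\eta)T$ for large $P$ and $m$.

For $\varphi\in[0,4P)$, record which letter each job is in at the times $\varphi+4Pi$, for $0\le i<T'$. A finished job counts as being in its last letter. Speeds are at most 1, so this gives a stretching of each string.

Call a time $t\in[0,4PT')$ *rich* if both control jobs are in a letter $\mathsf{on}$, at least $\alpha m$ clause jobs are in a letter $\mathsf A$, and at least $\alpha m$ are in a letter $\mathsf B$. Applying (N) and integrating over $\varphi$ shows that the rich times have measure at least $4P\alpha T$.

Put $\theta=\alpha/30$. A job is *steady* at $t$ if, at the four instants $t,t+1,t+2,t+3$, it executes four consecutive tasks of one letter, each at speed at least $1-\theta$. We bound the measure of the times at which a given job is not steady.

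Let $T''=4PT'+3$. For large $m$, every job has $T''-len_j\le7T$. Steadiness can fail in three ways.

- *Low speed.* Since $\int_0^{T''}(1-\dot x_j)\,dt\le7T$, the speed is below $1-\theta$ on a set of measure at most $7T/\theta$. This excludes times $t$ of measure at most $28T/\theta$.
- *No advance.* The difference $\lfloor x_j(t+1)\rfloor-\lfloor x_j(t)\rfloor$ is 0 or 1, and its integral over $[0,T'']$ is $len_j$. So it is 0 on a set of measure at most $7T$. This excludes measure at most $21T$.
- *A new letter.* Each of the at most $T$ boundaries between letters excludes measure at most 3.

The total is at most $52T/\theta$. By Markov's inequality, the times at which a control job is unsteady, or more than $\theta m$ clause jobs are, have measure at most $156T/\theta^2$. Choose $P$ with $4P\alpha>156/\theta^2$. Then there is a rich time $t$ at which both control jobs, and all but at most $\theta m$ clause jobs, are steady.

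Call one of the four instants $t,\dots,t+3$ *free* if a control job is on a 0-bit then. At most two instants are free. A steady job in a letter $\mathsf A$ is on 1-bits at two instants that are adjacent modulo 4. A steady job in a letter $\mathsf B$ is on 1-bits at two instants that differ by 2. The free instants cannot contain a pair of each kind.

So, for one of the two letters, every steady job in that letter is on a 1-bit at an instant that is not free. At some such instant this is true of at least $(\alpha-\theta)m/4$ jobs. The number of machines then in use is at least
$$(1-\theta)\Big(4m+(1-\theta)m+\frac{(\alpha-\theta)m}4\Big)\ \ge\ \Big(5+\frac\alpha4-7\theta\Big)m\ >\ 5m,$$
a contradiction. ∎

The instance is constructed in time $2^{\operatorname{polylog}m}$. By Lemmas 6 and 7, an approximation within $1+1/(4P+3)$ distinguishes satisfiable formulas from far ones. This proves Theorem 2. ∎

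## 6 Conclusion

For chains of malleable tasks, the factor 2 in deadlines and in maximum weighted completion time can be lowered to $5/4+\epsilon$. The factor $1+\epsilon$ known for independent tasks extends to chains when all parallelism bounds are within a constant factor of each other. It does not extend to arbitrary bounds unless NP has quasi-polynomial algorithms. It remains open to locate the exact threshold between $1+\epsilon_0$ and $5/4$, and to prove the lower bound assuming only $\mathrm P\ne\mathrm{NP}$.

## Appendix

**Proof of Lemma 2.** Put $\zeta=|I|/(sqN)$. In each piece, mark the two ends, the task boundaries and the multiples of $\zeta$. There are $O(sqN)$ marks per piece.

Form a graph whose vertices are the $q$-tuples of marks. There is an arc from $x$ to $y\ge x$ if each $[x_j,y_j]$ lies within one task, say of width $\kappa_j$. Its cost is
$$\max\Big\{\max_j(y_j-x_j),\ \sum_j\kappa_j(y_j-x_j)\Big\}.$$
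This is the least time needed to move from $x$ to $y$, and constant speeds attain it. We return a shortest path from the left ends of the pieces to their right ends.

Cut any schedule of the pieces at the times when a task or a piece is completed. This gives at most $N$ segments. Round the positions at the cuts down to marks. Task boundaries are marks, so each segment becomes an arc. Its cost exceeds the duration of the segment by at most $q\zeta$. The total increase is at most $Nq\zeta=|I|/s$. ∎

**Proof of Lemma 5.** Choose all $\beta_p$ and $f_p$ independently and uniformly. Fix $v$, the two labels, $\pi$ and $\pi'$, and assume $\sigma\le1/4$.

There are at least $(1-\sigma)\lambda$ values of $t$ at which neither map stalls, and both maps are injective on them. Among these values, each set $\{\pi(t),\pi'(t)\}$ meets at most two others. We can therefore select at least $\lambda/4$ values whose sets are disjoint. The clashes at the selected values are independent events.

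Each of these events has probability at least $1/8$.

- If $\pi(t)\ne\pi'(t)$, both letters differ from $*$ with probability $1/4$. Given this, they clash with probability $1/2$.
- If $\pi(t)=\pi'(t)=p$, it suffices that $q_v\cdot\beta_p=1$ and $(u,M\beta_p)\ne(u',M'\beta_p)$ hold together with probability at least $1/4$, since $f_p$ separates distinct arguments with probability $1/2$. This is clear if $u\ne u'$. Otherwise $M\ne M'$, and the vectors $\beta$ with $M\beta=M'\beta$ form a proper subspace of $\mathbb F_2^{r+1}$. At most half of this subspace satisfies $q_v\cdot\beta=1$. The probability is thus at least $1/2-1/4$.

By Hoeffding's inequality, there are fewer than $\lambda/64$ clashes with probability at most $\exp(-\lambda/512)$. The number of choices of $v$, the labels, $\pi$ and $\pi'$ is at most
$$2^{3R}\Lambda^2\sum_{i\le\sigma\lambda}\binom{2\lambda}{i}\le2^{3R}\Lambda^2(2\mathrm e/\sigma)^{\sigma\lambda}.$$
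Fix $\sigma$ with $\sigma\ln(2\mathrm e/\sigma)<1/1024$. Since $\lambda=R^2$, the union bound is below 1 for large $R$, so suitable pairs exist.

The pairs are described by $\operatorname{poly}(R)$ bits, and the property can be checked in time $2^{\operatorname{poly}(R)}$. Exhaustive search therefore finds them in time $2^{\operatorname{polylog}m}$. ∎

## References

[1] X. Wu and P. Loiseau, "Algorithms for scheduling malleable tasks," arXiv:1501.04343.

[2] N. Jain, I. Menache, J. Naor, and J. Yaniv, "Near-optimal scheduling mechanisms for deadline-sensitive jobs in large computing clusters," SPAA, 2012.

[3] V. Nagarajan, J. Wolf, A. Balmin, and K. Hildrum, "FlowFlex: Malleable scheduling for flows of MapReduce jobs," Middleware, 2013. Journal version: "Malleable scheduling for flows of jobs and applications to MapReduce," *J. Scheduling*, 2019.

[4] M. Drozdowski and W. Kubiak, "Scheduling parallel tasks with sequential heads and tails," *Ann. Oper. Res.*, 1999.

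[5] R. L. Graham, "Bounds for certain multiprocessing anomalies," *Bell Syst. Tech. J.*, 1966.

[6] K. Makarychev and D. Panigrahi, "Precedence-constrained scheduling of malleable jobs with preemption," arXiv:1404.6850.

[7] "The approximation threshold for moldable precedence scheduling," arXiv:2612.48269.

[8] O. Svensson, "Hardness of precedence constrained scheduling on identical machines," *SIAM J. Comput.*, 2011.

[9] F. T. Leighton, B. M. Maggs, and S. B. Rao, "Packet routing and job-shop scheduling in O(congestion + dilation) steps," *Combinatorica*, 1994.

[10] D. B. Shmoys, C. Stein, and J. Wein, "Improved approximation algorithms for shop scheduling problems," *SIAM J. Comput.*, 1994.

[11] S. B. Akers, "A graphical approach to production scheduling problems," *Oper. Res.*, 1956.

[12] C. Lund, L. Fortnow, H. Karloff, and N. Nisan, "Algebraic methods for interactive proof systems," *J. ACM*, 1992.

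[13] A. Andoni, R. Krauthgamer, and K. Onak, "Polylogarithmic approximation for edit distance and the asymmetric query complexity," FOCS, 2010.

[14] M. Mastrolilli and O. Svensson, "Hardness of approximating flow and job shop scheduling problems," *J. ACM*, 2011.

[15] S. Khot and R. Saket, "Hardness of coloring 2-colorable 12-uniform hypergraphs with $2^{(\log n)^{\Omega(1)}}$ colors," FOCS, 2014.

[16] L. J. Schulman and D. Zuckerman, "Asymptotically good codes correcting insertions, deletions, and transpositions," *IEEE Trans. Inf. Theory*, 1999.

[17] R. McNaughton, "Scheduling with deadlines and loss functions," *Management Sci.*, 1959.

[18] J. K. Lenstra, D. B. Shmoys, and É. Tardos, "Approximation algorithms for scheduling unrelated parallel machines," *Math. Program.*, 1990.

[19] D. B. Shmoys and É. Tardos, "An approximation algorithm for the generalized assignment problem," *Math. Program.*, 1993.

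[20] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, 1998.
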